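# Finding a Maximum Density Subgraph Without Clearing Denominators

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let every edge of a graph have a nonnegative rational weight, and every vertex a rational weight of either sign. The density of a nonempty subgraph is the total weight of its edges and vertices, divided by its number of vertices. Goldberg [7] finds a subgraph of maximum density by multiplying all weights by the product of their denominators and computing $O(l)$ minimum cuts, where $l$ is the length of the input in bits. The first step alone can produce nearly $l^2$ bits. We ask whether the exact answer can be found in time close to $l$.

We show that it can. A randomized algorithm finds a maximum density subgraph and its exact density in time $l^{1+o(1)}$, with error probability at most $1/l$. The same holds for a minimum $s$-$t$ cut of a directed network with rational capacities. Time is measured on a random access machine with words of $O(\log l)$ bits, so long arithmetic is paid for in full.

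We know of no earlier subquadratic bound for either problem. The flow algorithms of [2, 4, 14] are almost linear or near linear for small integer capacities. After denominators are cleared, however, a capacity can have $\Theta(l)$ bits. The strongly polynomial algorithms of [5, 6, 11] count arithmetic operations, whose operands can be just as long. Karczmarz, Nadara and Sokołowski [8] studied the corresponding question for shortest paths, and obtained near-linear time for short nonnegative rational lengths.

No method that writes down a maximum flow can meet our bound. Take a directed path of $n$ nodes leading to the sink, with arcs of capacity $n$. Join the source to the $i$-th node by an arc of capacity $1/p_i$, where $p_i$ is the $i$-th prime. The input has $\Theta(n\log n)$ bits, while the unique maximum flow has $\Theta(n^2\log n)$ bits.

Our algorithm repeatedly merges nodes that the optimum does not separate. Goldberg ends his search by noting that distinct fractions with small denominators are far apart. We apply this fact to each merged node: at precision $2^{-j}$, all but $O(l/j)$ nodes are in exact balance. It remains to process $j$ further bits on $r$ nodes in time about $l+rj$, rather than $lj$. Sections 2 to 5 do this, and Section 6 deduces the results above.

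Several ingredients are borrowed. Closed sets are used as by Picard [13], and arcs of large flow are contracted as by Orlin [11]. Combining such contraction with a barrier and a dynamic cycle structure is due to Chen, Kyng, Liu, Meierhans and Probst Gutenberg [3], whose data structure we use; see also [10]. Updating one sampled coordinate is familiar from packing algorithms [9], and our random rebuilding rule replaces the rebuilding game of [4].

## 2. Network Construction

An *instance* is a directed graph whose nodes have weights $w_v$ and nonnegative integer *masses* $\mu_v$, not all masses zero. A set of nodes is *closed* if no arc leaves it. We assume that closed sets of mass zero have weight zero. A closed set $S$ of positive mass has *ratio* $D_S=w(S)/\mu(S)$, and $D$ denotes the largest ratio.

For the density problem, make a node of mass 1 for each vertex and a node of mass 0 for each edge, with arcs from each edge to its ends. Since edge weights are nonnegative, $D$ is the maximum density.

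We enlarge $l$ by a constant factor so that it bounds the number of nodes, the number of arcs and the total mass of every network we form. We may assume that $l$ is large. Logarithms are binary unless written $\ln$.

Until the end of Section 4, we suppose that $|w_v|\le1$ and that at most $r\le l$ nodes, the *terminals*, have nonzero weight or mass.

Add a node $t$, belonging to none of our sets, and an arc $(t,v)$ for every other node $v$. Each arc has a value $x_e$, initially 1. The nodes are partitioned into *clusters*, initially singletons. When $x_e$ reaches $X=l^8$, the clusters containing the ends of $e$ are merged. An arc is *live* if its ends lie in different clusters. Its *length* is then $1/x_e$, which will always lie in $(1/X,1]$.

A *flow* is any real vector $p$ on the arcs, with signs allowed. It *carries* a node vector $b$ if its net outflow from $C$ is $b(C)$ for every cluster $C$ not containing $t$. Merging clusters preserves this property. With sums over live arcs, put

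$$\operatorname{len}(p)=\sum_e |p_e|/x_e,\qquad \operatorname{gain}(p)=\sum_e p_e/x_e .$$

Two flows have special roles. The flow $q$ has value $\mu_v$ on each arc $(t,v)$ and zero elsewhere. It carries $-\mu$, and we write $M=\operatorname{len}(q)=\operatorname{gain}(q)$.

Next, $w(S)-D\mu(S)\le0$ for every closed $S$. By the max-flow min-cut theorem there is a nonnegative acyclic flow $f$ with net outflow $w_v-D\mu_v$ at every $v\ne t$. We write $A=\operatorname{len}(f)=\operatorname{gain}(f)$. The flow $f$ is fixed and occurs only in the analysis. We have $A\le2l^3$, and a later value of $A$ is at most $X$ times any earlier value.

The values $x_e$ change by small random steps, controlled by parameters $\eta\le\kappa\le1/20$ to be chosen later. They stay on the grid $Q/n_0,Q/n_1,\dots$, where

$$n_0=Q=2\lceil X/\eta\rceil,\qquad n_{i+1}=\lfloor(1-\eta)n_i\rfloor .$$

Thus lengths are multiples of $1/Q$, and the neighbors of a grid point $x<X$ are at distance between $\eta x$ and $3\eta x$ from it. To *nudge* an arc up or down, move its value to the neighboring grid point with the probability that makes the expected change $\pm\eta x_e$. A downward nudge at $x_e=1$ does nothing.

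A *plan* is a list of walks between clusters, each with a positive amount. Walks may traverse arcs backward. The length $L$ of a plan is the sum of amount times walk length, measured when the plan is built. Its *valid part* is its net flow on the live arcs that have not been nudged since then.

To *move* along a plan, pick one traversal of an arc, with probability equal to its contribution to $L$ divided by $L$. If that arc is live and has not been nudged since the plan was built, nudge it: up for a forward traversal, down for a backward one. A move along several plans treats them as one list, each retaining its own building time.

Fix a closed set $S$ of positive mass. Let $s_e=1/\mu(S)$ on arcs entering $S$, let $s_e=0$ elsewhere, and put

$$\Psi_S=\sum_e(\ln x_e-s_ex_e).$$

Call $S$ *intact* if no arc entering it has reached $X$. It is then a union of clusters. A nudge changes $\Psi_S$ in expectation by at least $\pm\eta(1-s_ex_e)-9\eta^2$. This follows from $\ln(1+z)\ge z-z^2$, and also holds for a downward nudge at $x_e=1$, because $s_e\le1$.

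If the valid part $p$ carries $b$ and $S$ is intact, then $\sum_e s_ep_e=-b(S)/\mu(S)$. Consequently a move satisfies

$$\mathbb E[\Delta\Psi_S]\ \ge\ \frac{\eta}{L}\left(\operatorname{gain}(p)+\frac{b(S)}{\mu(S)}\right)-9\eta^2. \tag{1}$$

The state is *centered* if $|M-1|\le\kappa$ and every flow $c$ carrying zero has $|\operatorname{gain}(c)|\le\kappa\operatorname{len}(c)$. In such a state, a short flow carrying $w-g\mu$ makes progress, on whichever side of $D$ the guess $g$ lies.

**THEOREM 1** In a centered state, let $p$ carry $b$, with $\operatorname{len}(p)\le L$ and $\|b-(w-g\mu)\|_1\le\kappa L$. Then $|D-g|\le2(L+A)$. Moreover, every closed $S$ of positive mass satisfies

$$\operatorname{gain}(p)+b(S)/\mu(S)\ \ge\ A/2-8\kappa L-(D-D_S).$$

**PROOF** Put $\delta=D-g$. A flow $p'$ on the arcs at $t$ carries $w-g\mu-b$ and has length at most $\kappa L$. The flow $p+p'+\delta q-f$ carries zero, so

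$$|\operatorname{gain}(p)+\operatorname{gain}(p')+\delta M-A|\le\kappa\big((1+\kappa)L+|\delta|M+A\big).$$

It follows that $(1-\kappa)^2|\delta|\le(1+\kappa)^2(L+A)$, which gives the first assertion. Substituting it back and using $|M-1|\le\kappa$ gives $\operatorname{gain}(p)+\delta\ge A/2-7\kappa L$. Finally, $b(S)/\mu(S)\ge\delta-(D-D_S)-\kappa L$. ∎

## 3. The Algorithm

We use two deterministic tools. Both apply to graphs with $O(l)$ edges and integer data bounded by $l^{O(1)}$.

**Minimum cost flow** [2]. An integral minimum cost flow on $k$ edges can be found in time $k\,l^{o(1)}$.

**Dynamic ratio cycles** [3, Section 3]. Let each oriented edge have a positive length and a gradient. For some integer $\gamma=l^{o(1)}$, there is a structure supporting polynomially many edge insertions and deletions in amortized time $l^{o(1)}$, after preprocessing in time $l^{1+o(1)}$. It explicitly maintains a forest, mapped into the graph so that paths become walks and each edge has at most $\gamma$ copies (a *flat* forest). It reports a closed walk, given as at most $\gamma$ forest paths and single edges. The signed sum of gradients along this walk, divided by the sum of lengths along it, is at least $1/\gamma$ times the largest such ratio of a circulation. (We have reversed the sign convention of [3].)

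We run two copies of this structure on the graph of clusters and live arcs, with lengths multiplied by $Q$. When clusters merge, we reinsert the arcs of the one with smaller total original degree. This costs $O(l\log l)$ updates in all.

In the first copy, gradients equal lengths. If the reported walk has ratio at least $\kappa/\gamma$, we move along it. Otherwise we move along $q$ if $M>1+\kappa$, and along $-q$ if $M<1-\kappa$, sampling from a balanced tree. These are the *centering moves*. If none applies, the state is centered. If $M=0$ we abandon the run; this cannot happen while a set of positive mass is intact.

The second copy builds plans. Let $\operatorname{opt}(b)$ be the least length of a flow carrying $b$, and put $\beta=36\gamma^2(\lceil\log l\rceil+1)$.

**THEOREM 2** Let $b$ be given by its sums on $k$ clusters, which are integers bounded by $l^{O(1)}$, the other sums being zero. In amortized time $k\,l^{o(1)}$ we can build a plan with integer amounts that carries $b$ and has length at most $\beta\operatorname{opt}(b)$. Afterwards we can sample from the plan, or find its net flow on a given arc, in time $l^{o(1)}$.

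If these clusters also contain all the mass outside the cluster of $t$, and this mass is positive, we can instead find an integer $\theta$ and such a plan for $b-\theta\mu$, of length at most $\beta\min_{\theta'\in\mathbb Z}\operatorname{opt}(b-\theta'\mu)$.

**PROOF** Store the forest in top trees [1]. These support sums, additions and searches along paths in polylogarithmic worst-case time.

We first find a short walk from a cluster $v$ to a changing set $P$ of other clusters. Give all arcs gradient zero, and join an extra vertex $\omega$ to the members of $P$ by edges of length 1. Temporarily insert an edge from $\omega$ to $v$ of length 1 and gradient 1. If the reported walk uses this edge a net number $u\ge1$ of times, its length is at most $\gamma u(\operatorname{dist}(v,P)+2)$. Cutting at the occurrences of this edge leaves at least $u$ pieces from $v$ to $\omega$. Take the shortest, and end it before its first edge at $\omega$. This is a walk from $v$ to $P$ of length at most $3\gamma\operatorname{dist}(v,P)$.

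We now build a sparse graph on the $k$ clusters and the cluster of $t$, by the ball growing of [12]. For each power of two $\rho\le4Q$, put all these clusters in $P$ and repeat the following until $P$ is empty.

Remove a member of $P$ and grow a breadth-first tree from it. To scan $v$, ask repeatedly for a walk to $P$. As long as its length is at most $3\gamma\rho$, remove its end from $P$ and attach it to $v$ by an edge of that length. Stop when a completed layer fails to more than double the tree, and return that last layer to $P$.

At least half of each tree leaves $P$ permanently, so each $\rho$ needs $O(k)$ operations and edges. If two clusters are within distance $\rho$, the first tree that permanently removes either one contains both. Its depth is at most $\log l+1$. The sparse graph therefore stretches distances by at most $12\gamma(\log l+1)$.

Compute a minimum cost flow for $b$ in this graph. In the second case the cost is convex in $\theta$, and a minimizer is polynomially bounded, so binary search finds it. For each edge used, request a new walk between its ends, losing at most another factor $3\gamma$. These walks form the plan.

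As each walk is found, add its amount along its forest paths and single edges. When a forest edge is deleted, transfer its total to a counter on the corresponding arc. The cumulative flow on an arc is its counter plus the totals on its at most $\gamma$ copies.

We record the history of every memory word, so an old version of the top trees can be queried with logarithmic overhead. The plan's flow on an arc is the difference of the cumulative flows after and before building it. To sample, choose a walk and then a position on it, and search the version in which that walk was found. ∎

Building a plan for all terminals before every move would be too slow. We keep plans at levels $0,\dots,d$ instead. The top plan serves the terminals, and the lower plans repair what the higher ones have lost through nudges. Set

$$B=\lceil\log X\rceil+1,\qquad K=2^{\lceil\sqrt{\log l\,\log(2\beta B)}\rceil},\qquad d=\lceil\log_K r\rceil,$$

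$$\Lambda=20\beta(1+\beta)^d,\qquad \kappa=\frac1{36\Lambda B^{d+1}},\qquad \eta=\frac{\kappa}{36\gamma}.$$

Each of $K,\Lambda,B^{d+1},1/\kappa,1/\eta$ is $l^{o(1)}$. A *toss* is an independent random element of $\{0,\dots,d\}$ that is at least $i$ with probability $K^{-i}$.

The algorithm reads $j$ binary digits of the weights, one position at a time. After $h$ positions its guess $g$ is a multiple of $2^{-h}$, and it works with

$$b_v=2^{-h}\lfloor2^hw_v\rfloor-g\mu_v .$$

Theorem 2 is applied in units of $2^{-h}$. We write $L_i$ for the length of plan $i$, and $L=\sum_iL_i$.

```
h ← 0; g ← 0;
loop                                        {one round}
    while a centering move applies do make it;
    i ← a toss;                             {i ← d in the first round}
    empty plans 0, ..., i;
    if i < d then
        build plan i for the part of b that the valid
        parts of plans i+1, ..., d do not carry
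    else
        loop
            choose g and build plan d for b;    {Theorem 2, second case}
            if L_d ≥ r·2^(−h)/κ then leave this loop;
            if h = j then return g and the clusters;
            h ← h + 1
        end;
    move along plans 0, ..., d
end
```

At the last move of a round, the valid parts together carry $b$, and $\|b-(w-g\mu)\|_1\le r2^{-h}\le\kappa L$. Hence, for intact $S$, inequality (1) and Theorem 1 give

$$\mathbb E[\Delta\Psi_S]\ge\eta\left(\frac{A}{2L}-9\kappa-\frac{D-D_S}{L}\right). \tag{2}$$

For a centering move, (1) gives

$$\mathbb E[\Delta\Psi_S]\ge\frac{\eta\kappa}{4\gamma}. \tag{3}$$

## 4. The Running Time

By (2), a round makes progress if $L$ is not much larger than $A$. The algorithm cannot observe $A$, and an old plan may be far too long. We show that random rebuilding produces enough useful rounds.

In each round let $a=\lfloor\log A\rfloor$, measured after centering, with $a=-\infty$ if $A=0$. Let $\sigma_i$ be the value of $a$ in the latest earlier round with toss at least $i$. A round after the first is *$i$-good* if $a\ge\sigma_i,\dots,\sigma_d$, and *good* if it is 0-good. These properties are determined before the toss.

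**THEOREM 3** At the last move of a good round, $L\le\Lambda A$. Moreover, let $R$ be the number of tosses made before some bounded stopping time, and $G$ the number made in good rounds. Then

$$\mathbb E R\le K^d\big(j+O(\log l)\big)+B^{d+1}\,\mathbb E G .$$

**PROOF** Consider the moment when plan $d$ is accepted. One candidate guess is within $2^{-h}$ of $D$. For that guess, $b$ is carried by $f$ together with a flow on the arcs at $t$ of length at most $(r+2)2^{-h}$. Thus $L_d\le\beta A+3\beta\kappa L_d$, and so

$$L_d\le2\beta A,\qquad A\ge2^{-j}. \tag{4}$$

Now let $A$ refer to a good round. Each current plan was built when this quantity was at most $2A$. By (4), $L_d\le4\beta A$. Theorem 1, applied when plan $d$ was accepted, gives $|D-g|\le12\beta A$.

When a current lower plan was built, $b$ was carried by $f-(D-g)q$ plus a correction of length at most $\kappa L_d$. Hence $\operatorname{opt}(b)\le16\beta A$ at that time, and

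$$L_i\le\beta\Big(16\beta A+\sum_{k>i}L_k\Big).$$

Induction downward from $d$ gives $L\le20\beta(1+\beta)^dA=\Lambda A$.

For the second assertion, let $G_i$ count the tosses made in $i$-good rounds. Fix $i<d$, and consider only rounds with toss at least $i$. Suppose that one of them is $(i+1)$-good but not $i$-good. Then $\sigma_i>a\ge\sigma_{i+1}$, so the preceding such round had toss exactly $i$. That round had the same $\sigma_{i+1},\dots,\sigma_d$ and a strictly larger value of $a$. It too is $(i+1)$-good.

Repeat this argument backward. The values of $a$ increase strictly and stay in $[\sigma_d,\sigma_d+B-1]$, so we reach an $i$-good round in fewer than $B$ steps. Among the rounds considered, there are therefore at most $B$ times as many $(i+1)$-good rounds as $i$-good ones. Taking expectations and cancelling $K^{-i}$ gives $\mathbb EG_{i+1}\le B\,\mathbb EG_i$.

Finally, consider the rounds with toss $d$. By (4), their values of $a$ lie between $-j$ and $O(\log l)$, except possibly in the round that returns. A $d$-good round raises $\sigma_d$ by at most $B-1$, and any other lowers it by at least 1. Their number is thus at most $j+O(\log l)$ plus $B$ times the number of $d$-good ones. Taking expectations gives

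$$K^{-d}\,\mathbb ER\le j+O(\log l)+BK^{-d}\,\mathbb EG_d .$$

Combining the inequalities proves the theorem. ∎

When the algorithm returns, discard the cluster of $t$ and all clusters from which it can be reached. Make each remaining cluster a single node, adding weights and masses. We call the result a *reduction* of the instance. Its closed sets are closed sets of the original. It *keeps* $S$ if $S$ is a union of its nodes.

**THEOREM 4** Suppose that $|w_v|\le1$, that there are at most $r$ terminals, and that $\lfloor2^jw_v\rfloor$ is given for each, where $1\le j=O(l)$. In time $(l+rj)\,l^{o(1)}$ we can compute a number $g$ and a reduction with the following property. For each closed set $S$ with $D_S\ge D-2^{-j}$, fixed in advance, with probability at least $1-l^{-3}$ the reduction keeps $S$ and

$$|g-D|\le l^{11}2^{-j},\qquad |w(C)-g\mu(C)|\le l^{11}2^{-j}\quad\text{for all its nodes }C .$$

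**PROOF** Allow a run at most $l^3$ moves. At the last move of a round we have $L\ge2^{-j}$. By (2) and (3), each move therefore lowers $\Psi_S$ by at most 1 in expectation while $S$ is intact. The quantity

$$l\ln(2X)-\Psi_S+(\text{number of moves still allowed})$$

is a nonnegative supermartingale until $S$ ceases to be intact. It starts below $2l^3$, and it is at least $X/l$ when an arc entering $S$ reaches $X$. That event has probability at most $2l^{-4}$. The same holds for a fixed optimal set $S^*$.

On return, $L_d<r2^{-j}/\kappa$. Live arcs have length greater than $1/X$, so every cluster not containing $t$ has

$$|w(C)-g\mu(C)|\le XL_d+r2^{-j}\le l^{10}2^{-j}.$$

If $S^*$ is intact, summing over its clusters bounds $|g-D|$.

For the running time, also stop if $S^*$ ceases to be intact. Let $N$ count centering moves. The total increase of $\Psi_{S^*}$ is $O(l\log l)$. By (2), (3) and Theorem 3,

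$$\frac{\kappa}{4\gamma}\mathbb EN+\frac{\mathbb EG-1}{2\Lambda}-9\kappa(\mathbb ER+1)\le\frac{O(l\log l)}{\eta}.$$

Substitute the bound on $\mathbb ER$, and use $9\kappa B^{d+1}=1/(4\Lambda)$ and $K^d\le Kr$. It follows that $\mathbb EN$, $\mathbb EG$ and $\mathbb ER$ are all at most $(l+rj)\,l^{o(1)}$.

Plan $d$ is built at most $1+j+K^{-d}\mathbb ER$ times in expectation, at a cost of $r\,l^{o(1)}$ each. This is within the bound because $r\le K^d$.

For $i<d$, the plans above $i$ carried all of $b$ just after the building that followed the latest toss greater than $i$. The part now missing is supported on the ends of arcs nudged since then, and Theorem 2 supplies the lost flow values. After any nudge, the expected number of tosses equal to $i$ before the next greater toss is $K-1$. Each nudge thus costs $dK\,l^{o(1)}=l^{o(1)}$ in expectation.

It remains to check that the numbers are short. We store the integers $2^hb(C)$ for the clusters not containing $t$. Just before $h$ increases, their absolute values sum to at most $2Xr/\kappa$. We double them and add the next digits of the terminals.

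The resulting vector remains a candidate in every choice of $g$ until $h$ increases again. Since $\operatorname{opt}(b)\le\sum_C|b(C)|\le2X\operatorname{opt}(b)$, every chosen vector is polynomially bounded in units of $2^{-h}$. So are the lower plans, whose total length is at most $(1+\beta)^{d+1}\sum_C|b(C)|$. Only the short increments of $g$ are recorded, and they are added up at the end.

Finally, interrupt a run at four times the bound on its expected time. It returns with probability at least $1/2$. We make up to $\lceil4\log l\rceil$ independent runs and use the first that returns. The total probability of failure is $O(l^{-4}\log l)$. ∎

We use Theorem 4 after scaling by a power of two. A *call with tolerance $\varepsilon$* keeps any fixed set of ratio at least $D-\varepsilon$, and bounds both errors by $\Gamma\varepsilon$, where $\Gamma=l^{12}$. For weights bounded by $W$, it reads $O(\log(2+W/\varepsilon))$ digits.

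## 5. Generalization to mass on all nodes

In the density problem every vertex has mass, even when few nodes have weight. We now remove the restriction on masses. Say that an instance has *spread* at most $\varepsilon$ if, for some $g$, all its nodes satisfy $|w_v-g\mu_v|\le\varepsilon$.

**THEOREM 5** Suppose that every nonempty closed set has positive mass. Let the weights be integers of $j=O(l)$ bits, at most $r$ of them nonzero, and let $\varepsilon=2l$. In time $(l+rj)\,l^{o(1)}$ we can compute a reduction with the following property. For each fixed closed set $S$ with $D_S\ge D-\varepsilon$, with probability at least $1-l^{-2}$ the reduction keeps $S$ and has spread at most $l^{29}\varepsilon$.

**PROOF** We may assume that some weight is nonzero. We make at most four calls, applying their guarantees both to $S$ and to a fixed optimal set.

Form an auxiliary instance with the same weights, giving mass 1 to nodes of nonzero weight and mass 0 to the rest. If some nonempty closed set contains no node of nonzero weight, add an isolated node $z$ of weight 0 and mass 1. Let $\hat D$ be the auxiliary optimum. Both $D$ and $\hat D$ are maxima of fractions with denominators in $[1,l]$, and the same numerators occur in the two cases. Hence

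$$|D|\le l|\hat D|,\qquad|\hat D|\le l|D| .$$

*First call.* Use the auxiliary instance with tolerance $\varepsilon$, and retain only the guess $\hat g$. Put $\tau=|\hat g|+\Gamma\varepsilon$. Then $|\hat D|\le\tau\le|\hat D|+2\Gamma\varepsilon$.

*Second call.* We have $|w(S)|\le l(|D|+\varepsilon)\le2l^2\tau$. Thus $S$, together with $z$ if present, has positive auxiliary mass and auxiliary ratio at least $\hat D-3l^2\tau$. Use the auxiliary instance with tolerance $3l^2\tau$, then remove $z$ and restore the true masses. The reduction keeps $S$, and its nodes satisfy $|w(C)|\le7\Gamma l^3\tau$. If $\tau\le8\Gamma l\varepsilon$, its spread is at most $l^{29}\varepsilon$ and we are done.

*Third call.* Otherwise $|D|\ge\tau/(2l)$. Use the reduction with tolerance $\tau/(8\Gamma l)$, which exceeds $\varepsilon$. All nodes may be terminals, but only $O(\log l)$ digits are needed. The new guess satisfies $|g|\ge3\tau/(8l)$, and the new nodes satisfy $|w(C)-g\mu(C)|\le\tau/(8l)$. Every new node of positive mass must therefore have nonzero weight.

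*Fourth call.* There are now at most $r$ terminals, and we use tolerance $\varepsilon$.

Each call has either at most $r+1$ terminals and $O(j+\log l)$ digits, or at most $l$ terminals and $O(\log l)$ digits. ∎

## 6. Generalization to rational weights

**THEOREM 6** Consider an instance with rational weights of total length at most $l$ bits, and with at most $l$ nodes, arcs and units of mass. Suppose that every nonempty closed set has positive mass. A closed set of maximum ratio, and that ratio, can be found in time $l^{1+o(1)}$ with probability at least $1-1/l$.

**PROOF** Fix an optimal set $S^*$. We compute a sequence of reductions that keep it.

The *size* of an original node is the number of bits in its weight. The size of a merged node is the sum of the sizes of its members. A node of size $s$ has a weight whose absolute value and denominator are at most $2^s$. By adding in a balanced tree with fast multiplication, we compute this weight in time $s\log^{O(1)}l$.

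Let $k_0$ be the least power of two that is at least $200\log l$. A stage begins with spread at most $2^k$ and ends with spread at most $2^{k'}$, where

$$k'=\begin{cases}k/2&\text{if }k>k_0,\\ -k_0&\text{if }k=k_0,\\ 2k&\text{if }k<0.\end{cases}$$

Initially $k$ is the least power of two that is at least $l$.

At the start of a stage, choose a node $v_0$ of least size among those of positive mass. Put

$$\lambda=w_{v_0}/\mu_{v_0},\qquad u_v=w_v-\lambda\mu_v .$$

Replacing $w$ by $u$ changes neither the optimal sets nor the spread. If $g$ witnesses the spread, then $|\lambda-g|\le2^k$, so $|u_v|\le2l\,2^k$. By the choice of $v_0$, the fraction $u_v$ has $O(\operatorname{size}(v)+\log l)$ bits.

Let $\xi=2^{k'}/l^{31}$, and round each $u_v/\xi$ toward zero to an integer. These integers have $O(|k|)$ bits. Call a node *light* if its size is at most $|k|/4$. If a light node has positive mass, then $v_0$ is light too. We claim that, unless $k=k_0$, every light node $v$ receives the integer zero.

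- If $k>k_0$, then $|u_v|\le2l\,2^{k/4}<\xi$.
- If $k<0$, then $u_v$ has denominator at most $l\,2^{|k|/2}$ and absolute value at most $2l\,2^{-|k|}$. The product of these bounds is less than 1, so $u_v=0$.

Outside the stage $k=k_0$, at most $4l/|k|$ integers are therefore nonzero. In that one stage, all have $O(\log l)$ bits. In either case, computing the integers and applying Theorem 5 takes time $l^{1+o(1)}$.

Rounding changes the weight of any set by at most $l$, so $S^*$ has ratio within $2l$ of the rounded optimum. With probability at least $1-l^{-2}$, the reduction keeps $S^*$. Its spread under the exact weights is then at most $(2l^{30}+l)\xi\le2^{k'}$, as required.

After $O(\log l)$ stages we have $k\le-4l$. Every node is now light, so $w=\lambda\mu$ exactly. Since $S^*$ has been kept, $\lambda=D$. The union of all remaining nodes is closed and has ratio $D$, and we return it. ∎

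**THEOREM 7** For an input of $l$ bits, each of the following can be found in time $l^{1+o(1)}$, with error probability at most $1/l$:

(a) a maximum density subgraph and its exact density, for nonnegative rational edge weights and arbitrary rational vertex weights;

(b) a minimum $s$-$t$ cut and its exact capacity, for a directed network with nonnegative rational capacities.

**PROOF** Part (a) is Theorem 6 for the instance described at the start of Section 2.

For (b), give each vertex a weight equal to minus the total capacity leaving it. For each arc $(u,v)$, add a node whose weight is the capacity of that arc, with arcs to $u$ and $v$. The original arcs are not retained. Delete the sink and the nodes pointing to it. Give the source mass 1, and give every other node mass 0 and an arc to the source. This instance has length $O(l)$.

Every nonempty closed set has mass 1, and its vertices form the source side of a cut. For a given source side, the largest possible weight is minus the capacity of the cut. Theorem 6 applies. ∎

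## 7. Conclusion

Exact rational weights cost little more than the time needed to read them, both for maximum density subgraphs and for minimum cuts. At each precision only a few nodes need further digits, and the work on the rest of the network is shared among those digits.

The algorithm may err with small probability, and it produces no certificate of optimality. We do not know a deterministic algorithm with the same bound. Goldberg also considers dividing by a sum of vertex weights. Theorem 6 covers that variant for positive integer divisors written in unary, and we leave arbitrary rational divisors open.
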